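# An Inexact Newton Method of Optimal Multiplicative Efficiency When Derivative Evaluations Are Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Xue, Zhang and Zhong compared local minimization methods in $n$ variables by Brent's efficiency coefficient, counting multiplications and divisions. They proved that, when gradients and Hessians cost nothing, a Newton-PCG method improves the guarantee of Newton's method by a factor asymptotic to $\ln n/\ln 2$. We keep their cost measure and their assumptions, namely a Lipschitz Hessian that is positive definite at the solution. We raise the factor to $(1+o(1))n^2/6$, and prove that this is optimal among deterministic methods with bounded work per iteration. A factor of order $n^2$ is already reached with $4n-1$ gradient evaluations and $O(n^2\ln n)$ additions per step. A block version improves the earlier efficiency bound by an unbounded factor whenever a gradient costs $o(n^2)$. All results refer to exact real arithmetic.

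**Mathematics Subject Classification:** 90C30, 65K05, 65Y20.

**Key words:** Efficiency coefficient, Hankel matrix, Inexact Newton method, Multiplicative complexity, Unconstrained optimization.

## 1. Introduction

This paper concerns the cost of solving

$$\min f(x),\quad x\in R^n,\quad n\ge2, \tag{1.1}$$

from a starting point near a solution $x^*$. As in [6], cost means the number of multiplicative operations, that is, multiplications and divisions. A Newton step costs $Q_H$ for the Hessian, $Q_g$ for the gradient, and

$$Q_D=\tfrac16n^3+\tfrac32n^2-\tfrac23n \tag{1.2}$$

for solving the Newton equation by Cholesky factorization. The efficiency coefficient $\Gamma$ of Newton's method, in the sense of Brent [2], is therefore at least $v_N=\ln2/(Q_H+Q_g+Q_D)$.

Continuing [5], Deng, Xue, Zhang and Zhong [6] asked how far this can be improved. Their Algorithm CF-PCG uses each factorization as a conjugate gradient preconditioner in several later steps, and they derived a lower bound $v^*$ for its efficiency. Their main result [6, Theorem 4.5] treats the case

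$$Q_H=Q_g=0. \tag{1.3}$$

It states that $v^*/v_N$ exceeds 1 and increases for $n\ge16$, and that $v^*/v_N\sim\ln n/\ln2$.

Other known methods compare as follows under (1.3). Reusing a factorization in the manner of Shamanskii [16] and Brent [2] also gives a logarithmic ratio. Later work lowers the cost of derivatives [20] or studies the global complexity of such reuse [7, 21]. Fast matrix multiplication with exponent $\omega$ gives the ratio $n^{3-\omega+o(1)}$ [3]. This is at least $n^{3/4-o(1)}$ by the bound announced in [14], and it is at most $n^{1+o(1)}$ whatever $\omega$ may be. Restarted conjugate gradients [4] and Krylov methods based on gradient differences [13] square the error with $O(n^2)$ multiplications, which gives a ratio of order $n$. We know of no published ratio of larger order.

We obtain three results.

1. Under (1.3), the best ratio that a deterministic method with bounded work per iteration can guarantee lies between $Q_D/(n+1)$ and $Q_D/n$. It is thus asymptotic to $n^2/6$ (Theorem 5.5).
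2. The method attaining $Q_D/(n+1)$ uses $O(n^5)$ gradients per step. However, the ratio $Q_D/(86n)$ is attained with only $4n-1$ gradients and $O(n^2\ln n)$ additions per step (Theorem 4.1).
3. For any $Q_H$ and any $Q_g<n^3$, one can achieve $\Gamma\ge\ln(2+Q_g)/(540n(1+Q_g))$. This exceeds $v^*$ by an unbounded factor when $Q_g=o(n^2)$ (Theorem 4.2).

Our algorithms use ideas from computer algebra. Reducing a linear system to a sequence of moments goes back to Wiedemann [19]. The sparse block projection, the diagonal scaling and the repeated use of one block Hankel inverse are due to Eberly et al. [8, 9]. Newton's iteration on the generators of a structured inverse is described in [15], and Ulm [18] carried an approximate inverse from one nonlinear step to the next. Here these devices are arranged so that the Krylov recurrences need only gradient differences and additions, while the Hankel inverse is maintained at linear cost. The upper bound uses a resisting oracle in the sense of [12]. It is a relative of Kung's bound [11] for scalar rational iterations.

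The hypotheses are those of [6] and hold throughout.

ASSUMPTION (A1): The Hessian $\nabla^2f$ is Lipschitz continuous near $x^*$.

ASSUMPTION (A2): The matrix $H=\nabla^2f(x^*)$ is positive definite.

Section 2 sets up an algorithmic model with two parameters, and Section 3 bounds its efficiency. Section 4 fixes the parameters and gives a second algorithm with the sharp constant. Section 5 proves optimality under (1.3).

We write $g=\nabla f$, and $e_h$ for the $h$-th coordinate vector. Multiplication by a known integer $d$ is always performed by doubling and adding, with $O(\ln(2+|d|))$ additions. Constants in error estimates may depend on $f$, $n$ and the parameters. Constants in operation counts are absolute.

## 2. The Algorithmic Model

Let the block size $r$ divide $n$, and put $k=n/r$. At the current iterate $x$ define

$$t=\|g(x)\|_\infty,\qquad \Delta(v)=g(x+v)-g(x). \tag{2.1}$$

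For small $v$, the difference $\Delta(v)$ replaces the product $Hv$.

We first choose a scaling. Given an $n\times n$ matrix $A$ and numbers $d_1,\dots,d_i$, let $D_i=\mathrm{diag}(d_1I_r,\dots,d_iI_r)$. Let $A_i$ be the leading $ir\times ir$ submatrix of $A$, multiplied on both sides by $D_i$. Let $U_i$ be the $ir\times r$ matrix formed by stacking $i$ copies of $I_r$. Put

$$\varphi_i(A;d_1,\dots,d_i)=\det[U_i,A_iU_i,\dots,A_i^{i-1}U_i].$$

Set $d_1=1$ and, for $i=2,\dots,k$ in turn, choose

$$d_i\in\{1,\dots,n^2\}\quad\text{maximizing}\quad|\varphi_i(\nabla^2f(x^0);d_1,\dots,d_i)|. \tag{2.2}$$

Define $V=D_kU_k$ and $W=D_k^2$. Each has $n$ nonzero entries, all integers at most $n^4$. A product of $V$, $V^T$ or $W$ with a vector thus takes $O(n\ln n)$ additions and no multiplication.

The preconditioner is stored as an $n\times2r$ matrix $G=[X,Y]$. Here $X$ and $Y$ are columns of $r\times r$ blocks $X_0,\dots,X_{k-1}$ and $Y_0,\dots,Y_{k-1}$. Put $Y_k=-I_r$, and let all other blocks with indices outside $0,\dots,k-1$ be zero. Define

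$$S(G)=(X_{i+j+1})\,(Y_{j-i}^T)-(Y_{i+j+1})\,(X_{j-i}^T), \tag{2.3}$$

where each parenthesis is a block Hankel or block Toeplitz matrix with indices $0\le i,j<k$. The following Hankel solver approximates $H^{-1}b$.

ALGORITHM HS$(b)$

*Step 1.* Projection: set $b_0=b$ and $b_{i+1}=\Delta(Wb_i)$ for $i=0,\dots,k-2$.

*Step 2.* Coefficients: stack $V^Tb_0,\dots,V^Tb_{k-1}$ and multiply by $S(G)$, one factor of (2.3) at a time. Call the blocks of the result $u_0,\dots,u_{k-1}$.

*Step 3.* Reconstruction: set $y=Vu_{k-1}$. For $i=k-2,\dots,0$, replace $y$ by $W\Delta(y)+Vu_i$. Return $y$.

The Newton–Hankel model makes $m\ge1$ calls of this solver per iteration. Let $q=\lceil\log_2(m+1)\rceil$, and let $E$ consist of the last $r$ columns of $I_n$.

ALGORITHM NH$(r;m)$

*Step 0.* Initialization: given $x^0$, compute $V$ and $W$ from (2.2). Set $x=x^0$.

*Step 1.* Stopping test: compute $g(x)$ and $t$. If $t=0$, stop.

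*Step 2.* Moments: for each $h=1,\dots,r$, start with $v=tVe_h$ and, for $i=0,\dots,2k-1$, set successively

$$w=\Delta(v),\qquad \tilde M_ie_h=V^Tw/t,\qquad v=Ww.$$

Let $\tilde T=(\tilde M_{i+j})_{0\le i,j<k}$, and let $\tilde F$ be the block column formed by $\tilde M_k,\dots,\tilde M_{2k-1}$. In the first iteration only, solve $\tilde TG=[E,\tilde F]$ by Gaussian elimination.

*Step 3.* Preconditioner update: repeat $q$ times

$$G\leftarrow G-S(G)\big(\tilde TG-[E,\tilde F]\big). \tag{2.4}$$

*Step 4.* Corrections: set $z_0=x$ and $z_{i+1}=z_i-\mathrm{HS}(g(z_i))$ for $i=0,\dots,m-1$, keeping the base point $x$ in (2.1). Take $z_m$ as the next iterate $x$ and go to Step 1.

## 3. The Efficiency Analysis of Algorithm NH$(r;m)$

The aim of this section is Theorem 3.6. Four lemmas establish the validity of the scaling, the inversion formula, the order of convergence and the cost.

DEFINITION 3.1 ([2]). Let the iterates $x^j$ converge to $x^*$, and let $Q_j$ be the total cost of computing $x^1,\dots,x^j$. The efficiency coefficient is

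$$\Gamma=\liminf_{j\to\infty}\frac{\ln(-\ln\|x^j-x^*\|)}{Q_j}.$$

We put $\Gamma=\infty$ if the method stops at $x^*$.

LEMMA 3.2 (cf. [9]). *If $x^0$ is close enough to $x^*$, then the matrix*

$$K=[V,(WH)V,\dots,(WH)^{k-1}V]$$

*is nonsingular.*

*Proof.* Since $(WH)^iV=D_k(D_kHD_k)^iU_k$, it suffices to show that $\varphi_k(H;d_1,\dots,d_k)\ne0$. We use induction, starting from $\varphi_1=1$.

Suppose $\varphi_{i-1}(H;d_1,\dots,d_{i-1})\neq0$, and let $K'$ be the matrix of which it is the determinant. For $A=H$ and $d_i=0$, the matrix defining $\varphi_i$ is

$$\begin{pmatrix}U_{i-1}&A_{i-1}K'\\ I_r&0\end{pmatrix}.$$

It is nonsingular because $A_{i-1}$ is positive definite. Hence $\varphi_i(H;d_1,\dots,d_i)$ is a nonzero polynomial in $d_i$. Its degree is at most $ri(i-1)<n^2$, so some candidate in (2.2) is not a root.

There are finitely many tuples of candidates, and $\varphi_i$ is continuous in its matrix argument. So, when $\nabla^2f(x^0)$ is close enough to $H$, no maximizer in (2.2) is a root. □

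Assume from now on that $K$ is nonsingular. The exact moments $M_i=V^TH(WH)^iV$ are symmetric, and

$$T=(M_{i+j})_{0\le i,j<k}=K^THK,\qquad H^{-1}=KT^{-1}K^T. \tag{3.1}$$

Let $F$ be the block column formed by $M_k,\dots,M_{2k-1}$, and put $G^*=T^{-1}[E,F]$. The next lemma is the classical Bezoutian formula (see [10]). We prove it in the form needed here.

LEMMA 3.3. $S(G^*)=T^{-1}$.

*Proof.* Write $G^*=[X,Y]$ and $S=T^{-1}$. Let $Z$ have blocks $I_r$ on its first block subdiagonal and zeros elsewhere. The matrix $TZ+FE^T=(M_{i+j+1})$ is symmetric, so $TZ-Z^TT=EF^T-FE^T$. Multiplying on both sides by $S$ gives $ZS-SZ^T=XY^T-YX^T$. In blocks,

$$S_{i-1,j}-S_{i,j-1}=X_iY_j^T-Y_iX_j^T,\qquad 0\le i,j<k, \tag{3.2}$$

where blocks of $S$ with an index outside $0,\dots,k-1$ are zero.

Equation (3.2) also holds for $i=k$, because $S_{k-1,j}=X_j^T$, $X_k=0$ and $Y_k=-I_r$. For $i>k$ both sides vanish. Summing along an antidiagonal yields

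$$S_{ij}=\sum_{l=0}^{j}\big(X_{i+l+1}Y_{j-l}^T-Y_{i+l+1}X_{j-l}^T\big),$$

which is (2.3). □

LEMMA 3.4. *Let $G^j$ be the value of $G$ on entering Step 3 at the iterate $x^j$, and put*

$$\eta_j=\max\{\|x^j-x^*\|,\ \|G^j-G^*\|^{m+1}\}.$$

*There is a constant $C$ such that $\eta_{j+1}\le C\eta_j^{m+1}$ whenever $\eta_j$ is small enough.*

*Proof.* Let $x=x^j$. By (A1) and (A2), $t$ lies between two positive multiples of $\|x-x^*\|$, and

$$\Delta(v)=Hv+O(t\|v\|)\quad\text{whenever } v=O(t). \tag{3.3}$$

All vectors $v,w$ in Step 2 are $O(t)$. Repeated use of (3.3) therefore gives $\tilde M_i=M_i+O(t)$.

Let $\varepsilon=\|G-G^*\|\le1$. The entries of $S(G)$ are polynomials in those of $G$, so Lemma 3.3 gives $S(G)=T^{-1}+O(\varepsilon)$. Moreover,

$$\tilde TG-[E,\tilde F]=T(G-G^*)+O(t).$$

One update (2.4) thus leaves an error $O(\varepsilon^2+t)$. Since $2^q\ge m+1$, after $q$ updates we have

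$$\|G^{j+1}-G^*\|=O\big(\|G^j-G^*\|^{2^q}+t\big)=O(\eta_j). \tag{3.4}$$

Now let $b=O(t)$. With $\Delta$ replaced by $H$ and $G$ by $G^*$, Algorithm HS returns $KT^{-1}K^Tb=H^{-1}b$. In the actual computation every intermediate vector is $O(\|b\|)$. Hence (3.3) and (3.4) give

$$\mathrm{HS}(b)=H^{-1}b+O(\eta_j\|b\|).$$

Since $g(z)=H(z-x^*)+O(\|z-x^*\|^2)$, induction on $i$ shows that $\|z_{i+1}-x^*\|=O(\eta_j\|z_i-x^*\|)$. Therefore $\|x^{j+1}-x^*\|=O(\eta_j^{m+1})$. Together with (3.4), this proves the lemma. □

The structured products are computed by Toom's evaluation and interpolation method [17].

LEMMA 3.5. *A block Hankel or block Toeplitz matrix with $k\times k$ blocks of order $r$ can be multiplied by a vector with at most $6nr$ multiplicative operations and $O(n^2\ln n)$ additions.*

*Proof.* The task splits into $r^2$ products with scalar Hankel or Toeplitz matrices of order $k$. The entries of each are coefficients of a polynomial $p=p_1p_2$, where $p_1$ and $p_2$ are given and have degrees at most $2k-2$ and $k-1$.

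Evaluate $p_1$ and $p_2$ at $0,1,\dots,3k-3$ by Horner's rule. All multipliers are integers below $3k$, so only additions are needed. The values of $p$ then take $3k-2$ multiplications. Form the forward differences of $p$ at $0$ and divide the $i$-th by $i!$, using at most $3k-2$ divisions. This gives the coefficients of $p$ in the basis $z(z-1)\cdots(z-i+1)$. Nested expansion converts them to the monomial basis, again with integer multipliers below $3k$.

Each scalar product thus takes fewer than $6k$ multiplicative operations and $O(k^2\ln(2k))$ additions. □

THEOREM 3.6. *If $x^0$ is close enough to $x^*$, Algorithm NH$(r;m)$ is well defined and converges to $x^*$, with*

$$\Gamma\ge\frac{\ln(m+1)}{\big(2n+m(2k-1)\big)Q_g+2nr(1+30qr+12m)}. \tag{3.5}$$

*Proof.* Lemma 3.2 applies. Only finitely many scalings can occur, so the constants above can be chosen independently of $x^0$. In the first iteration $\tilde T=T+O(t)$ is nonsingular and $G^0=G^*+O(t)$. Hence $\eta_0=O(\|x^0-x^*\|)$, and Lemma 3.4 gives

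$$C^{1/m}\eta_j\le(C^{1/m}\eta_0)^{(m+1)^j}.$$

The iterates therefore converge, and $\ln(-\ln\|x^j-x^*\|)\ge j\ln(m+1)-O(1)$.

Step 2 uses $2n$ gradients and $2nr$ divisions. One update (2.4) needs five structured products for each of $2r$ columns, so Step 3 costs at most $60qnr^2$. Each correction in Step 4 uses $2k-1$ gradients, including $g(z_i)$, and four structured products, which cost at most $24nr$. The sum of these costs is the denominator in (3.5). Step 0 and the Gaussian elimination occur once and do not affect $\Gamma$. □

## 4. The Implementable Algorithms and Their Efficiency

When gradients are free, we take the smallest parameters.

THEOREM 4.1. *Each iteration of Algorithm NH$(1;1)$ after the first uses $4n-1$ gradients, no Hessian, at most $86n$ multiplicative operations and $O(n^2\ln n)$ additions. If (1.3) holds and $x^0$ is close enough to $x^*$, then*

$$\frac{\Gamma}{v_N}\ge\frac{Q_D}{86n}>\frac{n^2}{516}.$$

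*Proof.* Put $r=m=q=1$ and $k=n$ in Theorem 3.6 and its proof. The additions come from nine structured products and from $O(n)$ vector sums and products with $V$, $V^T$ and $W$. □

When gradients have a positive cost, we enlarge the blocks until the two terms in the denominator of (3.5) are roughly balanced.

THEOREM 4.2. *Let $Q_H$ be arbitrary, and let the operation count $Q_g$ be an integer with $0\le Q_g<n^3$. Put $r=\lfloor(1+Q_g)^{1/3}\rfloor$. After the dimension is padded to a multiple of $r$, Algorithm NH$(r;r)$ converges locally with*

$$\Gamma\ge\frac{\ln(2+Q_g)}{540\,n\,(1+Q_g)}. \tag{4.1}$$

*If $Q_g=o(n^2)$, the quotient of this bound by $v^*$ tends to infinity with $n$.*

*Proof.* Append fewer than $r$ variables, starting at zero, and add half the sum of their squares to $f$. This preserves (A1), (A2) and $Q_g$. Since $r\le n$, the new dimension $n'$ is less than $2n$. Since $q\le r$, the denominator in (3.5) is at most

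$$n'(4Q_g+86r^3)\le180\,n(1+Q_g).$$

Also $(r+1)^3\ge2+Q_g$, which gives (4.1).

The bound $v^*$ of [6] is largest under (1.3), so $v^*=O(n^{-3}\ln n)$ in all cases. For an absolute constant $c>0$, the quotient is therefore at least $cn/\ln n$ when $Q_g\le n$, and at least $cn^2/Q_g$ when $Q_g>n$. □

To identify the best constant under (1.3), we give a second algorithm. It carries out Le Verrier's method for the characteristic polynomial by gradient differences and then applies the Cayley–Hamilton theorem.

Let $\Delta^l$ denote the $l$-fold composition of $\Delta$. For a scalar $a$ define $P_l(a)=\sum_{h=1}^ne_h^T\Delta^l(ae_h)$ and

$$R_0(a)=a,\qquad R_i(a)=-\sum_{l=1}^i\frac{(i-1)!}{(i-l)!}\,P_l\big(R_{i-l}(a)\big),\quad i=1,\dots,n. \tag{4.2}$$

On vectors, $R_i$ acts componentwise.

ALGORITHM CH

*Step 0.* Initialization: set $x=x^0$.

*Step 1.* Stopping test: compute $g(x)$ and $t$. If $t=0$, stop.

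*Step 2.* Direction: set $y=\sum_{i=0}^{n-1}(n!/i!)\,R_i\big(\Delta^{n-1-i}(g(x))\big)$.

*Step 3.* Update: replace $x$ by $x+\big(t/R_n(t)\big)y$ and go to Step 1.

THEOREM 4.3. *Algorithm CH converges locally and quadratically. One iteration uses $n+1$ multiplicative operations, $O(n^5)$ gradients and polynomially many additions. Under (1.3), $\Gamma\ge\ln2/(n+1)$.*

*Proof.* Write $\det(zI-H)=\sum_{i=0}^n\alpha_iz^{n-i}$, so that $\alpha_0=1$ and $\alpha_n\ne0$. For $a=O(t)$, (3.3) gives $P_l(a)=a\operatorname{tr}H^l+O(t^2)$. Newton's identities state that

$$i\alpha_i=-\sum_{l=1}^i\alpha_{i-l}\operatorname{tr}H^l.$$

Induction in (4.2) now gives $R_i(a)=i!\,\alpha_ia+O(t^2)$. By the Cayley–Hamilton theorem,

$$y=n!\sum_{i=0}^{n-1}\alpha_iH^{n-1-i}g(x)+O(t^2)=-n!\,\alpha_nH^{-1}g(x)+O(t^2).$$

Also $t/R_n(t)=1/(n!\,\alpha_n)+O(t)$. The new iterate is therefore $x-H^{-1}g(x)+O(t^2)=x^*+O(\|x-x^*\|^2)$.

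All multipliers in (4.2) and Step 2 are integers at most $n!$. The only multiplicative operations are thus one division and $n$ multiplications in Step 3. For one scalar $a$, the numbers $P_1(a),\dots,P_n(a)$ take $n^2$ gradients, so $R_1(a),\dots,R_n(a)$ take at most $n^3$. There are $n^2+1$ scalars to treat. □

## 5. The Optimal Efficiency

We now show that squaring the error requires $n$ multiplicative operations on average. The uncharged work has to be limited, because unboundedly many additions and comparisons can approximate any product.

DEFINITION 5.1. A *method* is a deterministic program on real numbers with input $x^0$. Its *uncharged* instructions store a constant, add or subtract two stored numbers, branch on a sign, evaluate $\nabla f$ or $\nabla^2f$ at a stored point, or output a stored point as the next iterate. A *charged* instruction costs 1 and produces one real number from stored numbers, for example a product, a quotient or a power.

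A method is *admissible* if there is an integer $\beta$ such that, along every path of the program, each iteration has at most $\beta$ instructions and at least one of them is charged.

The bound $\beta$ may depend on $n$, and all earlier results may be kept in memory. Newton's method, Algorithm CF-PCG and both of our algorithms are admissible. To make every run infinite, we let an undefined operation return 0, and we let a stopped method repeat its last iterate with one idle multiplication.

Fix an admissible method and cut each run into *phases*, each ending with its $n$-th charged instruction. A phase has at most $\ell=(n+1)\beta$ instructions. We shall move the minimizer slightly in each phase.

Fix a transcendental number $\tau\in(1,2)$. Fix also a $C^3$ function $\chi$ that equals 1 on $(-\infty,1]$, equals 0 on $[4,\infty)$, and is a polynomial on $[1,4]$. Start with $f_1(x)=\tau\|x\|^2/2$, $c_1=0$ and $\rho_1=1/2$, and define

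$$f_{j+1}(x)=f_j(x)-\tau\,\delta^T(x-c_j)\,\chi\big(\|x-c_j\|^2/s^2\big),\qquad c_{j+1}=c_j+\delta. \tag{5.1}$$

The quantities $s$, $\delta$ and $\rho_{j+1}$ will be chosen for each $j$ so that

$$0<s\le\rho_j/4,\qquad\|\delta\|\le\kappa s^2,\qquad0<\rho_{j+1}\le s/2, \tag{5.2}$$

where $\kappa\in(0,1]$ is a constant.

Let $\Omega_j$ be the open ball with center $c_j$ and radius $\rho_j$. By induction, $\nabla f_j(x)=\tau(x-c_j)$ on $\Omega_j$, and $\Omega_{j+1}$ lies within distance $s$ of $c_j$. The second and third derivatives of the term subtracted in (5.1) vanish outside the shell $s\le\|x-c_j\|\le2s$. On the shell they are bounded by $C_0\kappa$, where $C_0$ depends only on $\chi$. The shells for different $j$ are disjoint, so for all $j$, $x$ and $x'$,

$$\|\nabla^2f_j(x)-\tau I\|\le C_0\kappa,\qquad\|\nabla^2f_j(x)-\nabla^2f_j(x')\|\le C_0\kappa\|x-x'\|. \tag{5.3}$$

We require $C_0\kappa\le1$.

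LEMMA 5.2. *If $p$ is a nonzero polynomial of degree at most $\nu$ on $R^n$, some point of $[-\lambda,\lambda]^n$ has distance at least $\lambda/(\sqrt n(\nu+2)^2)$ from every zero of $p$.*

*Proof.* Put $\tilde p(\delta)=p(\delta)\prod_i(\lambda^2-\delta_i^2)$. Let $|\tilde p|$ attain its maximum $M>0$ over the cube at $\bar\delta$. Markov's inequality bounds the derivative of a polynomial of degree $d$ on $[-\lambda,\lambda]$ by $d^2/\lambda$ times its maximum modulus. Hence $\|\nabla\tilde p\|\le\sqrt n(\nu+2)^2M/\lambda$ on the cube. The point $\bar\delta$ thus has the stated distance from all zeros of $\tilde p$ in the cube. These include the boundary of the cube, so zeros of $p$ outside it are no closer. □

LEMMA 5.3. *There are $\kappa$ and $C_1$, depending only on $n$, $\beta$, $\tau$ and $\chi$, with the following property. Let $f_j,c_j,\rho_j$ have been constructed, and let a run be paused at the beginning of a phase. Then $s$ and $\delta$ can be chosen so that (5.2) holds with*

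$$\rho_{j+1}=\frac{\rho_j^2}{C_1j^{2\ell}}, \tag{5.4}$$

*and so that the phase, executed on $f_{j+1}$, has no evaluation point or iterate in $\Omega_{j+1}$.*

*Proof.* First, we keep the evaluations out of the new shell. Consider the $2^{\ell+1}-1$ candidate radii $s=2^{-i}\rho_j$, $2\le i\le2^{\ell+1}$. Let $s_{\min}$ be the smallest, and put $\lambda=\kappa s_{\min}^2/\sqrt n$.

For a given $\delta\in[-\lambda,\lambda]^n$, simulate the phase as follows. At an evaluation point $x$, all but at most one of the remaining candidates satisfy either $\|x-c_j\|<s$ or $\|x-c_j\|\ge2s$. Keep the larger of these two groups, preferring the first in a tie. For the first group give the *inner* answer, namely the gradient $\tau(x-c_j-\delta)$ or the Hessian $\tau I$. For the second give the *outer* answer, $\nabla f_j(x)$ or $\nabla^2f_j(x)$. At least one candidate $s$ survives the phase. For this $s$, the simulation is the true execution on $f_{j+1}$.

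Second, we describe how the points depend on $\delta$. Call the sequence of branch outcomes and inner or outer decisions the *pattern* of the simulation. There are at most $3^\ell$ patterns. Fix one, and fix one of its evaluation points or iterates. At most $n-1$ charged instructions of the phase precede this point. Replace their results by free variables $\mu\in R^{n-1}$, and follow the pattern for arbitrary $(\delta,\mu)$ without testing its conditions. By (5.3), the point becomes a globally Lipschitz function $\Phi(\delta,\mu)$ on $R^n\times R^{n-1}$.

For fixed $\mu$, every number computed is the sum of two functions of $\delta$:

- a linear form whose coefficients are integer polynomials in $\tau$ without constant term, with degrees and coefficients bounded in terms of $\ell$;
- a function whose Lipschitz constant is at most $\kappa$ times a constant depending only on $n$, $\ell$ and $C_0$.

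This follows by induction on the instructions. Constants, the variables $\mu$ and numbers stored before the phase do not depend on $\delta$. Additions, subtractions and inner answers preserve the property. By (5.3), an outer gradient is $\tau x$ plus a $C_0\kappa$-Lipschitz function of $x$, and an outer Hessian is $C_0\kappa$-Lipschitz in $x$.

Consequently $\Phi(\delta,\mu)-P\delta$ is $C_2\kappa$-Lipschitz in $\delta$, where $P$ belongs to a finite set of matrices depending only on $n$, $\ell$ and $\tau$. The number $\det(I-P)$ is the value at $\tau$ of an integer polynomial with constant term 1. It is nonzero because $\tau$ is transcendental. Choose $\sigma\in(0,1]$ such that $\|(I-P)v\|\ge2\sigma\|v\|$ for all $v$ and all these $P$. Then choose $\kappa$ with $C_2\kappa\le\sigma$.

By the contraction principle, the equation $\Phi(\delta,\mu)=c_j+\delta$ has a unique solution $\delta^*(\mu)$, which is Lipschitz in $\mu$. The set $\Sigma=\delta^*(R^{n-1})$ therefore has measure zero in $R^n$, and

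$$\|\Phi(\delta,\mu)-c_j-\delta\|\ge\sigma\|\delta-\delta^*(\mu)\|\ge\sigma\operatorname{dist}(\delta,\Sigma). \tag{5.5}$$

Third, we enclose $\Sigma$ in an algebraic set of small degree. The boundaries of the earlier shells divide $R^n$ into $2j-1$ regions. Each is described by at most two quadratic inequalities, and on each $f_j$ is a polynomial of bounded degree. Prescribing a region for every outer evaluation splits $\Sigma$ into at most $(2j-1)^\ell$ subsets. Each subset is a projection of a set defined by polynomial equations and inequalities. Their number, their degrees and the number of variables are bounded independently of $j$ and of the stored numbers.

By quantifier elimination [1, Chapter 14], such a projection is a Boolean combination of sign conditions on boundedly many polynomials of bounded degree, and the bounds do not depend on the coefficients. A set of this form with measure zero lies in the zero set of the product of those polynomials that are not identically zero. Now multiply over all subsets, patterns and points. All the sets $\Sigma$ then lie in the zero set of one nonzero polynomial of degree at most $C_3j^\ell$.

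Finally, choose $\delta$ by Lemma 5.2 for this polynomial, and take a radius $s$ that survives the simulation for $\delta$. By (5.5), every evaluation point and iterate of the phase has distance at least

$$\frac{\sigma\lambda}{\sqrt n\,(C_3+2)^2j^{2\ell}}$$

from $c_{j+1}$. Take this number as $\rho_{j+1}$. It has the form (5.4) and is at most $s_{\min}^2\le s/2$. □

THEOREM 5.4. *For every admissible method there are a strongly convex function $f$ with globally Lipschitz Hessian, and a sequence of starting points tending to its minimizer $x^*$, with the following property. From each of these points, the method either fails to converge to $x^*$ or has $\Gamma\le(\ln2)/n$.*

*Proof.* We construct countably many runs together. Let $i_1,i_2,\dots$ be a sequence in which every positive integer occurs infinitely often. For $h!\le j<(h+1)!$, apply Lemma 5.3 to the next phase of run number $i_h$. If that run has not yet begun, start it at the current center $c_j$.

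By (5.2), the radii decrease at least geometrically, and the modifications (5.1) are summable in the $C^2$ norm. Their limit $f$ satisfies (5.3), so it is strongly convex and has a Lipschitz Hessian. Its minimizer is $x^*=\lim c_j$, and the starting points tend to $x^*$.

All evaluation points and iterates produced before stage $j$ lie outside $\Omega_j$. All modifications from stage $j$ onward are supported within distance $\rho_j/2$ of $c_j$. Hence every constructed run is a true run on $f$. Moreover, the iterates produced before stage $j$ have distance at least $\rho_j/2$ from $x^*$.

By (5.4), $\ln(1/\rho_{j+1})=2\ln(1/\rho_j)+O(\ln(j+1))$, and so $\ln(1/\rho_j)=O(2^j)$.

Fix a run that converges to $x^*$, let $i_h$ be its number, and put $J=(h+1)!$. Before stage $J$ this run has completed at least $Jh/(h+1)$ phases. Its latest iterate $x$ was therefore obtained at a cost of at least $nJh/(h+1)-\beta$, while

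$$\ln(-\ln\|x-x^*\|)\le J\ln2+O(1).$$

Letting $h\to\infty$ through the indices assigned to this run gives $\Gamma\le(\ln2)/n$. □

Let $\Gamma_{\rm opt}$ be the supremum of the numbers $\gamma$ for which some admissible method converges with $\Gamma\ge\gamma$, for every $f$ satisfying (A1) and (A2) and every $x^0$ close enough to $x^*$. We can now give the sharp form of [6, Theorem 4.5].

THEOREM 5.5. *Suppose that (1.3) holds. Then*

$$\frac{Q_D}{n+1}\le\frac{\Gamma_{\rm opt}}{v_N}\le\frac{Q_D}{n}, \tag{5.6}$$

*and Algorithm CH guarantees the lower bound. In particular:*

*(1) $\Gamma_{\rm opt}/v_N\ge2$ for $n=2$;*

*(2) $\Gamma_{\rm opt}/v_N$ is strictly increasing for $n\ge2$;*

*(3) $\Gamma_{\rm opt}/v_N\sim n^2/6$ as $n\to\infty$.*

*Proof.* Since $v_N=\ln2/Q_D$, Theorems 4.3 and 5.4 give (5.6). Parts (1) and (3) follow from (1.2). For part (2), write $Q_D(n)$ for (1.2). Then

$$\frac{Q_D(n+1)}{n+2}-\frac{Q_D(n)}{n}=\frac{n^2+3n+14}{6(n+2)}>0,$$

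so the lower bound in dimension $n+1$ exceeds the upper bound in dimension $n$. □

*Remark 5.6.* The table lists the ratios to $v_N$ under (1.3). The first row is quoted from [6], and the others are rounded values of the bounds proved above.

| | $n=100$ | $n=200$ | $n=300$ | $n=400$ | $n=500$ |
|---|---|---|---|---|---|
| Algorithm CF-PCG | 1.79 | 2.27 | 2.59 | 2.83 | 3.03 |
| Algorithm NH$(1;1)$ | 21 | 81 | 179 | 317 | 493 |
| Algorithm CH | 1798 | 6931 | 15398 | 27198 | 42331 |
| Upper bound | 1816 | 6966 | 15450 | 27266 | 42416 |

These figures compare multiplicative operations and do not predict running times. If additions are also charged, Theorem 4.1 gives a ratio of order $n/\ln n$. Algorithm CH serves only to identify the constant in Theorem 5.5. Krylov and Hankel matrices can be very ill-conditioned, so we make no claim about floating-point behavior, and we report no numerical experiments. Finally, Theorem 5.4 shows that (4.1) has the optimal order when $Q_g$ is bounded. We have not proved this when $Q_g$ grows with $n$.
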